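\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=.9in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\ATT}{\mathrm{ATT}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\indep}{\perp\!\!\!\perp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{\textbf{Difference-in-differences with fixed effects in the bad control}\\[4pt]
\large Sharp conditions for point identification in a quadratic exponential model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Parallel trends may hold only conditional on a covariate that the treatment affects. Caetano, Callaway, Payne and Sant'Anna (2026) handle such a bad control by assuming that it is unconfounded given observables. This paper gives it an unobserved fixed effect, whose distribution and relation to treatment timing are unrestricted. I maintain conditional parallel trends, no anticipation and overlap. The untreated control follows a quadratic exponential model, that is, an undiscounted forward-looking logit model that ends with the sample and has arbitrary time effects and first-order state dependence. Suppose that the control has $K$ categories and that the panel has an initial period, $k$ further pre-treatment periods and $h$ post-treatment periods. Then a cohort's average treatment effects are point identified in every population with given time effects if and only if $k\geq (K-1)h+1$ and no post-treatment transition matrix has a zero principal minor. For any number of binary controls, each with its own fixed effect, $k\geq h+1$ is necessary and generically sufficient. Under a weaker Mundlak-type assumption, I give sufficient conditions for persistent real-valued controls and for non-Markov categorical controls. In the identified cases with finitely supported covariates, a root-$n$ estimator uses the bad control as an instrument.
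\end{abstract}

\section{Introduction}

This paper asks whether difference-in-differences can accommodate a covariate that (i) is needed for parallel trends, (ii) responds to the treatment, and (iii) depends on a permanent unobserved trait that also drives selection into treatment. Union status in a study of job displacement is an example. It matters for earnings growth, and displacement changes it. In addition, workers with a lasting attachment to unionized jobs may face a different risk of displacement.

Caetano, Callaway, Payne and Sant'Anna (2026), hereafter CCPS, deal with (i) and (ii). They recover the distribution that the bad control would have had without treatment and then use it in the parallel trends assumption. Their main results assume that every confounder of the control is observed, which excludes (iii). This is a serious restriction, because selection on permanent unobservables is the usual reason for using difference-in-differences. CCPS identify an unobserved confounder of the control as a source of identification failure. They also point out that distributional difference-in-differences methods, the obvious remedy, typically give point identification only for continuous variables. The leading bad controls are discrete.

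I show that point identification can survive an unobserved confounder, and I determine exactly when it does in a multinomial version of the quadratic exponential model of Bartolucci and Nigro (2010). Each unit has its own permanent taste for each of $K$ categories. Common payoffs to moving between categories change freely over time. Units make logit choices and look ahead, without discounting, to the last sample period. For a cohort with $k$ periods between the initial period and treatment, and $h$ periods of treatment, the effects are identified in every population if and only if
\[
k\geq (K-1)h+1
\]
and the post-treatment transition matrices have nonzero principal minors (Theorem \ref{thm:main}). For a binary control and one post-treatment period, this means three pre-treatment observations and any nonzero state dependence. The entire counterfactual distribution of the control is then identified, although the distribution of the fixed effects is unrestricted.

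The argument has two steps. The fixed effects enter only through the total time that a unit would spend in each category without treatment. These totals include post-treatment periods, so they are missing for treated units. However, two units that visited the same categories in a different order before treatment have different futures, while their order says nothing further about selection once the totals are given. Comparing orders therefore produces linear equations for the odds of treatment. The second step shows that these equations correspond to $K$ polynomials in $K$ variables. A classical theorem on such systems gives their exact rank.

Section \ref{sec:setup} sets up the model, and Section \ref{sec:existing} shows in an example how existing approaches fail. Section \ref{sec:new} contains the main theorem, its counterpart for several controls, and results that do not use the logit model. Section \ref{sec:ext} allows selection on the lagged control and relaxes the planning horizon. Section \ref{sec:est} treats estimation, and Section \ref{sec:conc} concludes. All proofs are in the appendix.

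\subsubsection*{Related Literature}

Apart from CCPS, the closest work is Ahn and Kasahara (2026). They identify treatment effects on discrete outcomes when selection depends on one of finitely many latent types, each with its own Markov chain. I allow a continuum of types but restrict how the type enters the transitions, so neither model contains the other. Ishimaru (2026) uses repeated outcomes as measurements of a latent confounder. Arguments of that kind rest on completeness conditions, which a finite-valued history cannot satisfy for a continuous confounder. Botosaru and Liu (2026) let covariates respond to treatment and past outcomes but exclude the fixed effect from the covariate's law of motion. For discrete variables, changes-in-changes gives bounds unless further assumptions are added (Athey and Imbens, 2006).

In short nonlinear panels, averages over fixed effects are often only partially identified (Chernozhukov et al., 2013; Davezies, D'Haultf{\oe}uille and Laage, 2021). Aguirregabiria and Carro (2021), Dobronyi, Gu and Kim (2021) and Dano (2023) find averages that are point identified in dynamic logit models. Like them, I ask whether the target is a linear combination of the probabilities of observed histories. My target is the joint distribution of choices in periods that are missing for the group of interest and that have their own time effects. To my knowledge, its point identification and the thresholds below are new.

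Several ingredients are borrowed. Conditioning on a unit's time averages goes back to Mundlak (1978); see also Altonji and Matzkin (2005) and Arkhangelsky and Imbens (2022). In that work the averages are observed. The equation for the odds is of the kind that D'Haultf{\oe}uille (2010) uses for selection on a missing variable. He assumes an instrument and a completeness condition. Here the order of the unit's own history is the instrument, and the work lies in deciding when the equation has a unique solution.

\section{Setup}\label{sec:setup}

\subsubsection*{Notation}

The periods are $t=0,\ldots,T$. Let $G\in\{2,\ldots,T\}\cup\{\infty\}$ be the first period of treatment, with $G=\infty$ for never-treated units. The outcome is $Y_t$, the bad control is $X_t\in\mathcal X$, and $Z$ collects exogenous covariates. Potential values are written $Y_t(0),X_t(0)$ without treatment and $Y_t(g),X_t(g)$ under adoption at $g$. Bold letters denote paths over all periods, and $X_{a:b}=(X_a,\ldots,X_b)$. Potential outcomes are integrable.

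Fix a cohort $g$ with $\pi:=\P(G=g)>0$, and set
\[
k:=g-1,\qquad h:=T-k,\qquad D:=\one\{G=g\},\qquad C:=\one\{G=\infty\},\qquad H:=(Z,X_{0:k}).
\]
The targets are $\ATT(g,t):=\E[Y_t(g)-Y_t(0)\mid G=g]$ for $t\geq g$, as in Callaway and Sant'Anna (2021). A parameter is \emph{identified} in a population if it has the same value in every population that satisfies the maintained assumptions and has the same distribution of $(\mathbf Y,\X,Z,G)$.

\begin{assumption}[Staggered Adoption and No Anticipation]\label{a:obs}
$(Y_t,X_t)$ equals $(Y_t(0),X_t(0))$ for $t<G$ and $(Y_t(G),X_t(G))$ for $t\geq G$.
\end{assumption}

\begin{assumption}[Conditional Parallel Trends]\label{a:pt}
For $t=1,\ldots,T$,
\[
\E[\Delta Y_t(0)\mid \X(0),Z,G]=\E[\Delta Y_t(0)\mid \X(0),Z].
\]
\end{assumption}

\begin{assumption}[Overlap]\label{a:ov}
$\P(G=\infty\mid \X(0),Z)\geq\epsilon$ for some $\epsilon>0$.
\end{assumption}

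These assumptions come from the staggered model of CCPS. They do not restrict how treatment affects the outcome or the control. With $m_t(\mathbf x,z):=\E[Y_t-Y_k\mid \X=\mathbf x,Z=z,G=\infty]$, iterated expectations give
\begin{equation}\label{eq:att}
\ATT(g,t)=\E[Y_t-Y_k\mid G=g]-\E[m_t(\X(0),Z)\mid G=g].
\end{equation}
The only unknown in \eqref{eq:att} is the distribution of $(\X(0),Z)$ in cohort $g$. I call it the \emph{counterfactual distribution}. The next assumption replaces the covariate unconfoundedness that CCPS use to recover it.

\begin{assumption}[Fixed Effects in the Bad Control]\label{a:fe}
The set $\mathcal X$ is finite, and $s:\mathcal X\to\{0,1,2,\ldots\}^d$ is known. There are an unobserved $W\in\mathbb R^d$ and unknown matrices $\lambda_1,\ldots,\lambda_T$ with positive entries such that
\begin{equation}\label{eq:fe}
\P\big(X_{1:T}(0)=x_{1:T}\mid X_0=x_0,Z,W,G\big)\ \propto\ \prod_{t=1}^T\lambda_t(x_{t-1},x_t)\,e^{W's(x_t)}.
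\end{equation}
The matrices may depend on $(X_0,Z)$. The joint distribution of $(W,X_0,Z,G)$ is unrestricted.
\end{assumption}

I refer to $\lambda=(\lambda_1,\ldots,\lambda_T)$ as the time effects; they also carry the state dependence. Assumption \ref{a:fe} describes a unit whose period payoff is $\log\lambda_t(x_{t-1},x_t)+W's(x_t)$ plus an independent extreme value shock. The unit knows $\lambda$, does not anticipate treatment, and maximizes the expected sum of payoffs through period $T$. Fosgerau, Frejinger and Karlstr\"om (2013) derive this equivalence between sequential logit choice and a logit over paths.

Given $(W,X_0,Z)$, the control is a Markov chain with transition matrices
\begin{equation}\label{eq:trans}
P_t^W(x,y)=\frac{\lambda_t(x,y)e^{W's(y)}V_t(y)}{V_{t-1}(x)},\qquad V_{t-1}(x)=\sum_y\lambda_t(x,y)e^{W's(y)}V_t(y),\qquad V_T=1.
\end{equation}
This is the structure of Assumption MP-5 in CCPS, with $W$ now unobserved. Setting $W=0$ gives every Markov chain with positive transition probabilities, and hence their simple covariate unconfoundedness (MP-8) for such chains.

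Some results need only the following consequence of Assumption \ref{a:fe}. Define
\[
S:=\sum_{t=1}^T s(X_t(0)),\qquad U:=(Z,X_0,S).
\]

\begin{assumption}[Unconfoundedness Given Untreated Totals]\label{a:tot}
$\X(0)\indep G\mid U$.
\end{assumption}

Assumption \ref{a:tot} lets selection depend on the initial value of the control and on its untreated time average over the whole panel. It makes sense for any Borel set $\mathcal X$ in a Euclidean space and any measurable $s:\mathcal X\to\mathbb R^d$, and it leaves the dynamics of the never-treated group unrestricted. It is also implied by MP-8, under which $\X(0)\indep G\mid X_0,Z$. One cannot use it by matching on $U$, because $S$ is unobserved for treated units.

\section{Existing Approaches under an Unobserved Confounder}\label{sec:existing}

Consider a binary control with $s(x)=x$, $X_0=0$ and $g=T=3$. Let $\lambda_t(x,y)$ equal $3$ if $x=y$ and $1$ otherwise. Suppose that $e^W=1$ for never-treated units and $e^W=2$ for treated units. The untreated paths have probabilities proportional to the following weights.
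\begin{center}
\begin{tabular}{l|cccccccc|c}
$X_{1:3}(0)$ & 000&001&010&011&100&101&110&111&Total\\ \hline
Never treated & 27&9&3&9&3&1&3&9&64\\
Treated & 27&18&6&36&6&4&12&72&181
\end{tabular}
\end{center}
Let $Y_t(0)=W+X_t(0)$, and suppose that treatment sets the control to zero but leaves the outcome unchanged. Assumptions \ref{a:obs}--\ref{a:fe} hold, and the true effect is zero.

Including the observed control gives an estimand of $130/181\approx0.72$. Dropping it gives $4/181-1/16\approx-0.04$. Conditioning on its last pre-treatment value, or on its whole pre-treatment history, gives $87/724\approx0.12$. The last approach fails because treated units are more likely to be in state 1 next period than never-treated units with the same history.

\section{A New Approach to Bad Controls}\label{sec:new}

\subsection{An Equation for the Odds of Treatment}

Let $r(U):=\P(G=g\mid U)/\P(G=\infty\mid U)$.

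\begin{lemma}\label{lem:odds}
Under Assumptions \ref{a:obs}--\ref{a:ov} and \ref{a:tot}, $r$ is bounded and solves
\begin{equation}\label{eq:odds}
\E[D-C\,r(U)\mid H]=0.
\end{equation}
Moreover, $\E[\phi(\X(0),Z)\mid G=g]=\pi^{-1}\E[C\,r(U)\phi(\X,Z)]$ for every integrable $\phi$, and
\begin{equation}\label{eq:ipw}
\ATT(g,t)=\pi^{-1}\E\big[(D-C\,r(U))(Y_t-Y_k)\big].
\end{equation}
\end{lemma}

Since $U$ is observed when $C=1$, equation \eqref{eq:odds} involves only observables and the unknown function $r$. If it has a unique bounded solution, then the counterfactual distribution and the treatment effects are identified.

To see why uniqueness is possible, take a binary control with $g=T=3$ and fix $(X_0,Z)$. For a history $w=(x_1,x_2)$, let $\rho_w$ be the observed odds of cohort $g$ against the never-treated group. Let $q_w$ be the probability that a never-treated unit with that history has $X_3=1$. Then \eqref{eq:odds} reads
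\begin{align*}
\rho_{01}&=(1-q_{01})r(1)+q_{01}r(2), & \rho_{00}&=(1-q_{00})r(0)+q_{00}r(1),\\
\rho_{10}&=(1-q_{10})r(1)+q_{10}r(2), & \rho_{11}&=(1-q_{11})r(2)+q_{11}r(3).
\end{align*}
If $q_{01}\neq q_{10}$, the left pair determines $r(1)$ and $r(2)$. The right pair then determines $r(0)$ and $r(3)$. Units that switch states thus also reveal the counterfactual for units that never switch. In Section \ref{sec:existing}, $q_{01}=3/4$, $q_{10}=1/4$ and $r(S)\propto2^S$.

\subsection{A Categorical Control}

Call the control \emph{categorical} if $\mathcal X=\{1,\ldots,K\}$ with $K\geq2$ and $s(x)$ is the $x$th unit vector. Each unit then has a separate fixed effect for every category, and $S$ counts the periods spent in each.

\begin{condition}[Panel Length]\label{c:len}
$k\geq(K-1)h+1$, or equivalently $T>Kh$.
\end{condition}

\begin{condition}[State Dependence]\label{c:sd}
Every principal minor of each of $\lambda_g,\ldots,\lambda_T$ is nonzero.
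\end{condition}

By \eqref{eq:trans}, the principal minors of $P^W_t$ are positive multiples of those of $\lambda_t$. Diagonal dominance therefore gives Condition \ref{c:sd} if, in each of these periods, some value of $W$ has all staying probabilities above one half. The condition also holds if $\log\lambda_t(x,y)=\delta_t(y)+\gamma_t\one\{x=y\}$ with $\gamma_t\neq0$, since a minor of order $a$ is then a positive multiple of $(e^{\gamma_t}-1)^{a-1}(e^{\gamma_t}-1+a)$. For a binary control, it says that the two rows of each transition matrix differ.

\begin{theorem}\label{thm:main}
Maintain Assumptions \ref{a:obs}--\ref{a:fe} with a categorical control.
\begin{itemize}
\item[(a)] If Conditions \ref{c:len} and \ref{c:sd} hold almost surely, then \eqref{eq:odds} has a unique solution. The counterfactual distribution and $\ATT(g,g),\ldots,\ATT(g,T)$ are identified.
\item[(b)] Fix any $\lambda$, and suppose that either condition fails. Then there are two populations with these time effects that have the same observed distribution and different values of $\ATT(g,T)$.
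\item[(c)] Suppose that Condition \ref{c:sd} holds and Condition \ref{c:len} fails. Given $(X_0,Z)$, the solutions of \eqref{eq:odds} form an affine space whose dimension is the coefficient of $z^T$ in $(1+z+\cdots+z^h)^K$. For Lebesgue almost every $(\lambda_1,\ldots,\lambda_k)$, there are two populations with time effects $\lambda$ and the same observed distribution that differ in $\ATT(g,g)$, and in which each $Y_t(0)$ is a function of $X_t(0)$ alone.
\end{itemize}
\end{theorem}

Part (a) needs no measurement of $W$ and no bound on its support or its number of values. Part (b) shows that neither condition can be weakened. In particular, a control without state dependence does not guarantee point identification at any panel length. Part (c) shows that Condition \ref{c:len} is generically needed even for the effect on impact, and even when outcomes depend only on the current control.

The threshold is easiest to understand when the control is very persistent. A history that ends in category $x$ is then informative about the totals obtained by adding $h$ periods in $x$. A vector of totals can be reached in this way only if one of its entries exceeds $h$. By the pigeonhole principle, every vector of totals has such an entry exactly when $T>Kh$. The theorem shows that this count is exact under all dynamics that satisfy Condition \ref{c:sd}.

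\subsection{Several Controls and Ordered Scores}

Now let $X_t$ have $J$ components, with $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_J$, $|\mathcal X_j|=K_j\geq 2$ and $s(x)=(s_1(x^1),\ldots,s_J(x^J))$. Each component is either categorical or \emph{ordered}. An ordered component has $\mathcal X_j=\{0,\ldots,K_j-1\}$ and $s_j(x^j)=x^j$, so it has one fixed effect. The matrices $\lambda_t$ act on the product space, and the components may interact through them in any way. Define
\[
k_j:=\begin{cases}1+(K_j-1)h&\text{if component $j$ is categorical,}\\ 1+\lceil h/(K_j-1)\rceil&\text{if component $j$ is ordered.}\end{cases}
\]

\begin{theorem}\label{thm:many}
Maintain Assumptions \ref{a:obs}--\ref{a:fe} with such a vector of controls.
\begin{itemize}
\item[(a)] Suppose that $k\geq\max_jk_j$. There is a polynomial in the entries of $\lambda_g,\ldots,\lambda_T$ that is nonzero at identity matrices and has the following property. If it is almost surely nonzero at the true time effects, then the conclusions of Theorem \ref{thm:main}(a) hold.
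\item[(b)] If $k<\max_jk_j$, then the conclusion of Theorem \ref{thm:main}(b) holds for every $\lambda$.
\end{itemize}
\end{theorem}

Part (a) covers almost all time effects, including all that are close enough to identity matrices. The required panel length depends only on the most demanding component. Any number of binary controls need $k\geq h+1$, the same as one. An occupation score with at least $h+1$ levels needs $k\geq2$.

\subsection{Identification without the Logit Model}

The next two results use Assumption \ref{a:tot} in place of Assumption \ref{a:fe}. The first allows real-valued controls. Let
\[
\bar U:=\Big(Z,\ X_0,\ \sum_{t=1}^ks(X_t)+h\,s(X_k)\Big)
\]
be the value that $U$ would take if the control stayed at $X_k$. It is observed in both groups. Define
\[
r_0(u):=\frac{\P(G=g\mid\bar U=u)}{\P(G=\infty\mid\bar U=u)},\qquad (\mathcal Mf)(u):=\E[f(U)\mid\bar U=u,G=\infty].
\]

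\begin{proposition}\label{prop:stay}
Maintain Assumptions \ref{a:obs}--\ref{a:ov} and \ref{a:tot}. Suppose that, in the never-treated group, (i) $\P(U=\bar U\mid\bar U)\geq p$ for some $p>1/2$, and (ii) the distribution of $U$ is absolutely continuous with respect to that of $\bar U$. Then
\[
r=\sum_{j=0}^\infty(\mathrm{Id}-\mathcal M)^jr_0,
\]
where the series converges geometrically in essential supremum norm. The counterfactual distribution and all $\ATT(g,t)$ are identified.
\end{proposition}

Both conditions concern observed distributions. Condition (i) holds if, after every history, a share of at least $p$ of the never-treated units keeps the same control through period $T$.

For (ii), let $\mathcal X$ be an interval and $s(x)=x$. Suppose that in each period the control either stays put or jumps according to a positive density, each with positive probability. Given $(X_0,Z)$, the total $S$ has an atom at $TX_0$ and otherwise a density on $T\mathcal X$. The last entry of $\bar U$ also has an atom at $TX_0$. Units that jump in period 1 and then stay give it a component with positive density on $T\mathcal X$. Hence (ii) holds for every $k\geq1$.

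The second result shows that the linear dependence on $K$ in Condition \ref{c:len} comes from the first-order dynamics. When the future depends on the full order of the past, far fewer periods can suffice.

\begin{proposition}\label{prop:cards}
Maintain Assumptions \ref{a:obs}--\ref{a:ov} and \ref{a:tot} with a categorical control. Fix $(X_0,Z)$, and suppose that every path has positive probability. If $K\geq k$ and
\begin{equation}\label{eq:cards}
\sum_{j\geq k}\binom Kj\binom{T-1}{j-1}\leq\frac{K!}{(K-k)!},
\end{equation}
then \eqref{eq:odds} has a unique solution for Lebesgue almost every distribution of never-treated paths. If $\binom{K+T-1}{T}>K^k$, its solution is never unique.
\end{proposition}

For $h=1$, inequality \eqref{eq:cards} reduces to $K\leq(k+1)!-k^2$. Thus $k=4$ generically suffices for 104 categories, while uniqueness fails for 110. For $k=5$ the corresponding numbers are 695 and 705. The proof uses the matching argument behind Fitch Cheney's card trick, in which the order of four cards reveals a hidden fifth (Kleber, 2002). The proposition concerns uniqueness only. The equations can be badly conditioned when the dynamics are nearly first order.

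\section{Extensions}\label{sec:ext}

Assumption \ref{a:fe} lets selection depend on the path only through $(W,X_0,Z)$, and it ends the planning problem at $T$. This section relaxes these restrictions one at a time. The control is categorical, and Assumptions \ref{a:obs}--\ref{a:ov} are maintained.

\subsection{Extension 1: Selection on the Lagged Control}

In the unrestricted causal graph of CCPS, treatment depends on both the unobserved confounder and the last pre-treatment value of the control. Both channels can be allowed if they combine multiplicatively.

\begin{proposition}\label{prop:lag}
Let $G\in\{g,\infty\}$. Suppose that \eqref{eq:fe} holds without the conditioning on $G$, and that
\[
\P(G=g\mid\X(0),Z,W)=a(W)\,b(X_k)
\]
for unknown positive functions $a$ and $b$, which may depend on $(X_0,Z)$. If Conditions \ref{c:len} and \ref{c:sd} hold and $k\geq h+2$, then the counterfactual distribution and all $\ATT(g,t)$ are identified.
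\end{proposition}

For $K\geq3$, Condition \ref{c:len} already implies $k\geq h+2$. For a binary control, the proposition asks for one more period than Theorem \ref{thm:main}.

\subsection{Extension 2: An Unknown Planning Horizon}

\begin{proposition}\label{prop:hor}
Suppose that Assumption \ref{a:fe} holds for the path through period $T+\tau$, while the data end at $T$. The integer $\tau\geq 0$ is unknown but is at most a known $\bar\tau\geq1$. Suppose also that
\begin{itemize}
\item[(i)] $k\geq(K-1)(h+\bar\tau)+1$ and $T\geq3\bar\tau+2$;
\item[(ii)] all principal minors of $\lambda_g,\ldots,\lambda_{T+\tau}$ are nonzero;
\item[(iii)] $(W_2-W_1,\ldots,W_K-W_1)$ has a density given $X_0$, $Z$ and $G=\infty$.
\end{itemize}
Then the counterfactual distribution and all $\ATT(g,t)$ with $t\leq T$ are identified.
\end{proposition}

The researcher does not need to know the time effects after the sample. The never-treated group reveals the continuation values that they generate.

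\subsection{Extension 3: Unrestricted Continuation Values}

Finally, multiply the right side of \eqref{eq:fe} by $e^{\widetilde W(x_T)}$, where $\widetilde W$ is a second unrestricted vector of unit effects, added to the conditioning variables. This allows any finite horizon. It also contains the usual time-homogeneous dynamic logit model with fixed effects, whether myopic or forward-looking with discounting and an infinite horizon (Aguirregabiria, Gu and Luo, 2021). There the transition probabilities are $\lambda(x,y)a_y/b_x$ with unit-specific $a$ and $b$, and one takes $e^{W_y}=a_y/b_y$ and $e^{\widetilde W(y)}=b_y$.

\begin{proposition}\label{prop:term}
In this model, suppose that $\lambda_g,\ldots,\lambda_T$ are invertible and $k\geq Kh$. Let $\mathcal E$ be the event that every category occurs at least $h$ times in $X_{1:k}$. Then the counterfactual distribution and the average treatment effects are identified conditional on $G=g$ and $\mathcal E$. If $m_t$ takes values in an interval of length $\omega$, then $\ATT(g,t)$ lies in a known interval of length $\omega\,\P(\mathcal E^c\mid G=g)$.
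\end{proposition}

For a binary control and $h=1$, the event $\mathcal E$ consists of the units that switch states between periods 1 and $k$. I do not claim point identification for the remaining units in this model.

\subsection{Additional Remarks}

\begin{remark}[Discrete Outcomes]
If $Y_t(0)$ is a function of $X_t(0)$, Assumption \ref{a:pt} holds automatically. The results therefore also identify effects on a discrete outcome that follows \eqref{eq:fe}, including the effect of treatment on the bad control itself.
\end{remark}

\begin{remark}[Pre-Testing]
Suppose that \eqref{eq:odds} has a unique solution and that $X_{1:k}$ has the same distribution in the two groups given $(X_0,Z)$. Then the odds given $(X_0,Z)$ solve \eqref{eq:odds}, so $r$ does not depend on $S$. The entire untreated path therefore has the same conditional distribution in both groups. In this model, balance of the pre-treatment histories implies the post-treatment unconfoundedness that a pre-test is meant to assess.
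\end{remark}

\section{Estimation and Inference}\label{sec:est}

Suppose that $X_t$ and $Z$ have finite support. Let $Q$ and $B$ be vectors of indicators for the support points of $H$ and $U$. Write $\widetilde Y:=Y_t-Y_k$, $M:=\E[CQB']$ and $\Omega:=\E[CQQ']^{-1}$. Equation \eqref{eq:odds} has a unique solution exactly when $M$ has full column rank. In that case
\[
\beta:=\Omega M(M'\Omega M)^{-1}\E[CB\widetilde Y]\qquad\text{solves}\qquad\E\big[CB(\widetilde Y-Q'\beta)\big]=0.
\]
Let $\widehat\beta$ be its sample analog, let $\E_n$ denote the sample mean, and define
\[
\widehat{\ATT}(g,t):=\E_n\big[D(\widetilde Y-Q'\widehat\beta)\big]\big/\E_n[D].
\]
This is an imputation estimator. In the never-treated group it regresses the outcome change on the pre-treatment history, using the totals of the bad control over the whole panel as instruments. There may be more regressors than instruments, but every solution of the population equations gives the same average imputation for cohort $g$.

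\begin{proposition}\label{prop:est}
Maintain Assumptions \ref{a:obs}--\ref{a:ov} and \ref{a:tot}. Suppose that the $n$ units are independent and identically distributed, $X_t$ and $Z$ have finite support, $\E[\widetilde Y^2]<\infty$, and $M$ has full column rank. Then
\[
\sqrt n\big(\widehat{\ATT}(g,t)-\ATT(g,t)\big)=\sqrt n\,\E_n[\xi]+o_p(1)\xrightarrow{d}\mathcal N(0,\E[\xi^2]),
\]
where $\xi:=\pi^{-1}\big\{(D-C\,r(U))(\widetilde Y-Q'\beta)-D\,\ATT(g,t)\big\}$.
\end{proposition}

The variance is consistently estimated by plugging in sample analogs. The vector of values of $r$ that this requires is $(M'\Omega M)^{-1}M'\Omega\,\E[QD]$.

\section{Conclusion}\label{sec:conc}

A bad control can be used in a difference-in-differences design even when an unobserved fixed effect confounds it. In the quadratic exponential model, state dependence and $(K-1)h+1$ periods between the initial period and treatment are exactly what is needed to guarantee point identification. The assumptions on dynamics matter. With unrestricted continuation values I obtain only bounds for the full cohort, and the results do not cover myopic or discounted choice with arbitrary time effects.

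\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Aguirregabiria, V. and J. M. Carro (2021). Identification of average marginal effects in fixed effects dynamic discrete choice models. arXiv:2107.06141.
\item Aguirregabiria, V., J. Gu and Y. Luo (2021). Sufficient statistics for unobserved heterogeneity in structural dynamic logit models. \emph{Journal of Econometrics} 223.
\item Ahn, Y. and H. Kasahara (2026). Event-study designs for discrete outcomes with latent transition heterogeneity. arXiv:2603.07914.
\item Altonji, J. and R. Matzkin (2005). Cross section and panel data estimators for nonseparable models with endogenous regressors. \emph{Econometrica} 73.
\item Arkhangelsky, D. and G. Imbens (2022). Doubly robust identification for causal panel data models. \emph{Econometrics Journal} 25.
\item Athey, S. and G. Imbens (2006). Identification and inference in nonlinear difference-in-differences models. \emph{Econometrica} 74.
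\item Bartolucci, F. and V. Nigro (2010). A dynamic model for binary panel data with unobserved heterogeneity admitting a $\sqrt n$-consistent conditional estimator. \emph{Econometrica} 78.
\item Botosaru, I. and L. Liu (2026). Event studies with feedback. arXiv:2601.05493.
\item Bruns, W. and J. Herzog (1998). \emph{Cohen--Macaulay Rings}, revised edition. Cambridge University Press.
\item Caetano, C., B. Callaway, S. Payne and H. Sant'Anna (2026). Difference-in-differences with ``bad controls.'' arXiv:2608.03881.
\item Callaway, B. and P. H. C. Sant'Anna (2021). Difference-in-differences with multiple time periods. \emph{Journal of Econometrics} 225.
\item Chernozhukov, V., I. Fern\'andez-Val, J. Hahn and W. Newey (2013). Average and quantile effects in nonseparable panel models. \emph{Econometrica} 81.
\item Dano, K. (2023). Transition probabilities and moment restrictions in dynamic fixed effects logit models. arXiv:2303.00083.
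\item Davezies, L., X. D'Haultf{\oe}uille and L. Laage (2021). Identification and estimation of average marginal effects in fixed effects logit models. arXiv:2105.00879.
\item D'Haultf{\oe}uille, X. (2010). A new instrumental method for dealing with endogenous selection. \emph{Journal of Econometrics} 154.
\item Dobronyi, C., J. Gu and K. Kim (2021). Identification of dynamic panel logit models with fixed effects. arXiv:2104.04590.
\item Fosgerau, M., E. Frejinger and A. Karlstr\"om (2013). A link based network route choice model with unrestricted choice set. \emph{Transportation Research Part B} 56.
\item Ishimaru, S. (2026). Estimating treatment effects in panel data without parallel trends. arXiv:2601.08281.
\item Kleber, M. (2002). The best card trick. \emph{Mathematical Intelligencer} 24.
\item Macaulay, F. S. (1916). \emph{The Algebraic Theory of Modular Systems}. Cambridge University Press.
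\item Mundlak, Y. (1978). On the pooling of time series and cross section data. \emph{Econometrica} 46.
\end{list}}

\appendix
\numberwithin{equation}{section}

\section{Identification Proofs}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:odds}}]
Overlap gives $r\leq1/\epsilon$. By Assumption \ref{a:tot}, $\E[D\mid\X(0),Z]=r(U)\E[C\mid\X(0),Z]$. Hence
\begin{equation}\label{eq:bal}
\E\big[(D-C\,r(U))\,\phi(\X(0),Z)\big]=0
\end{equation}
for every integrable $\phi$. This gives the formula for the counterfactual distribution. It also gives \eqref{eq:odds}, because $H=(Z,X_{0:k}(0))$ when $D+C=1$. Finally,
\begin{align*}
\E[D(Y_t(0)-Y_k(0))]&=\E[D\,m_t(\X(0),Z)]\\
&=\E[C\,r(U)\,m_t(\X(0),Z)]\\
&=\E[C\,r(U)(Y_t-Y_k)],
\end{align*}
where the first equality uses Assumptions \ref{a:pt} and \ref{a:ov}, the second uses \eqref{eq:bal}, and the third uses the definition of $m_t$. Subtracting this from $\E[D(Y_t-Y_k)]$ gives \eqref{eq:ipw}.
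\end{proof}

For the proofs that use \eqref{eq:fe}, fix a value of $(X_0,Z)$ and condition on it throughout. Let $\psi:=(e^{W_1},\ldots,e^{W_d})$, and write $\psi^a:=\prod_i\psi_i^{a_i}$. For a path $x=(x_1,\ldots,x_T)$, define
\[
S_j(x):=\sum_{t=1}^js(x_t),\qquad\Lambda_j(x):=\prod_{t=1}^j\lambda_t(x_{t-1},x_t),
\]
and omit the subscript when $j=T$. Let $R_j$ be the real span of the monomials $\psi^{S_j(x)}$. The normalizing constant in \eqref{eq:fe} is $N(\psi):=\sum_x\Lambda(x)\psi^{S(x)}$. For each group $j$,
\begin{equation}\label{eq:L}
\P(X_{1:T}(0)=x,\,G=j)=\Lambda(x)L_j(\psi^{S(x)}),\qquad L_j(f):=\E\big[\one\{G=j\}f(\psi)/N(\psi)\big].
\end{equation}
The ratios of these probabilities across groups depend on $x$ only through $S(x)$. Thus Assumption \ref{a:fe} implies Assumption \ref{a:tot}.

Let $\Psi$ be the diagonal matrix with entries $\psi^{s(y)}$, $y\in\mathcal X$. Define
\[
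F:=\Psi\lambda_g\Psi\lambda_{g+1}\cdots\Psi\lambda_T\Psi\one,\qquad I:=\mathrm{span}\{fF_y:f\in R_{k-1},\ y\in\mathcal X\}\subseteq R_T.
\]
The factor $\Psi$ occurs $h+1$ times in $F$. Summing over post-treatment values gives
\begin{equation}\label{eq:sum}
\sum_{x_g,\ldots,x_T}\Lambda(x)\psi^{S(x)}=\Lambda_k(x)\,\psi^{S_{k-1}(x)}F_{x_k}.
\end{equation}
As $x_{1:k}$ varies, these polynomials span $I$.

\begin{lemma}\label{lem:crit}
(a) Under Assumptions \ref{a:obs}--\ref{a:fe}, the solutions of \eqref{eq:odds} form an affine space of dimension $\dim R_T-\dim I$.

(b) Fix $\lambda$ and $t_0\geq g$. Let $\ell$ be a linear functional on $R_T$ that vanishes on $I$, and let $\phi$ satisfy $\sum_x\phi(x)\Lambda(x)\ell(\psi^{S(x)})\neq0$. Then two populations satisfy Assumptions \ref{a:obs}--\ref{a:fe} with these time effects, have the same observed distribution, and differ in $\ATT(g,t_0)$. In both, $Y_t(0)=\one\{t=t_0\}\phi(X_{1:T}(0))$.
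\end{lemma}

\begin{proof}
(a) To a function $\delta$ of $S$, associate the functional on $R_T$ given by $\ell(\psi^S):=\delta(S)L_\infty(\psi^S)$. This is a linear bijection, since overlap gives $L_\infty(\psi^S)>0$. By \eqref{eq:L} and \eqref{eq:sum},
\[
\E\big[C\,\delta(S)\one\{X_{1:k}=x_{1:k}\}\big]=\Lambda_k(x)\,\ell\big(\psi^{S_{k-1}(x)}F_{x_k}\big).
\]
So $r+\delta$ solves \eqref{eq:odds} if and only if $\ell$ vanishes on $I$.

(b) A polynomial that vanishes on the positive orthant is zero. The functionals $f\mapsto f(\psi)/N(\psi)$ with $\psi>0$ therefore span the dual of $R_T$. Write
\[
\ell(f)=\sum_{i=1}^{n_0}c_i\,f(\psi^{(i)})/N(\psi^{(i)}).
\]
Since $N\in I$ by \eqref{eq:sum}, we have $\sum_ic_i=\ell(N)=0$.

Let $(X_0,Z)$ be constant, and give groups $g$ and $\infty$ probability one half each. In the never-treated group, let $\psi$ be uniform on the points $\psi^{(i)}$. In cohort $g$, give $\psi^{(i)}$ probability $1/n_0+\eta c_i$ in one population and $1/n_0-\eta c_i$ in the other, with $\eta>0$ small. Generate $\X(0)$ from \eqref{eq:fe} and $\mathbf Y(0)$ as stated. Set $Y_t(g)=0$ and $X_t(g)=X_0$ for $t\geq g$. Parallel trends holds because $\mathbf Y(0)$ is a function of $\X(0)$. Overlap holds because each of the finitely many paths has positive probability in the never-treated group.

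That group has the same distribution in both populations. In cohort $g$, the probability of path $x$ differs by $2\eta\Lambda(x)\ell(\psi^{S(x)})$. By \eqref{eq:sum}, these differences sum to zero over the continuations of each $x_{1:k}$. The observed distributions therefore coincide. But $\ATT(g,t_0)=-\E[\phi(X_{1:T}(0))\mid G=g]$ differs, by the assumption on $\phi$.
\end{proof}

For a categorical control, $R_j$ is the space of forms (homogeneous polynomials) of degree $j$ in $K$ variables. The space $I$ is the degree $T$ part of the ideal generated by $F_1,\ldots,F_K$, which have degree $h+1$. I use two classical facts (Macaulay, 1916; see Bruns and Herzog, 1998, for a modern account).
\begin{itemize}
\item[(F1)] Fewer than $a$ forms of positive degree in $a$ variables have a common zero in $\mathbb C^a\setminus\{0\}$.
\item[(F2)] Suppose that $K$ real forms of degree $b+1$ in $K$ variables have no common zero in $\mathbb C^K\setminus\{0\}$. Then they are a regular sequence, and the degree $j$ part of their ideal has codimension in $R_j$ equal to the coefficient of $z^j$ in $(1+z+\cdots+z^b)^K$.
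\end{itemize}

\begin{lemma}\label{lem:alg}
For a categorical control, $F_1,\ldots,F_K$ have no common zero in $\mathbb C^K\setminus\{0\}$ if and only if Condition \ref{c:sd} holds. Consequently, $I=R_T$ if and only if Conditions \ref{c:len} and \ref{c:sd} both hold.
\end{lemma}

\begin{proof}
For $A\subseteq\{1,\ldots,K\}$, let a superscript $A$ denote the principal submatrix on $A$. If $\psi\in\mathbb C^K$ vanishes outside $A$, then $F_y=0$ for $y\notin A$, and
\begin{equation}\label{eq:restrict}
(F_y)_{y\in A}=\Psi^A\lambda_g^A\Psi^A\cdots\lambda_T^A\Psi^A\one.
\end{equation}
Suppose that Condition \ref{c:sd} holds, and let $A$ be the support of some $\psi\neq0$. Every matrix in \eqref{eq:restrict} is invertible, so $F(\psi)\neq0$.

Conversely, suppose that $\lambda_t^A$ is singular for some $A$ and $t\geq g$. The entries of $\lambda_t^A\Psi^A\cdots\lambda_T^A\Psi^A\one$ are forms of positive degree in $|A|$ variables, and they are linearly dependent. Applying (F1) to a basis of their span gives a nonzero common zero. Extend it by zero outside $A$. By \eqref{eq:restrict}, $F$ vanishes there.

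If Condition \ref{c:sd} fails, every element of $I$ vanishes at this point, while some $\psi_y^T$ does not. Hence $I\neq R_T$. If Condition \ref{c:sd} holds, (F2) shows that the codimension of $I$ is the coefficient of $z^T$ in $(1+\cdots+z^h)^K$. This coefficient is zero exactly when $T>Kh$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
(a) Lemmas \ref{lem:crit}(a) and \ref{lem:alg} show that \eqref{eq:odds} has a unique solution for almost every $(X_0,Z)$. Any admissible population with the same observed distribution gives the same equation, and hence the same $r$. Lemma \ref{lem:odds} completes the argument.

(b) By Lemma \ref{lem:alg}, some nonzero $\ell$ vanishes on $I$. Choose a path $x$ with $\ell(\psi^{S(x)})\neq0$. Apply Lemma \ref{lem:crit}(b) with $t_0=T$ and $\phi$ equal to the indicator of $x$.

(c) The dimension follows from Lemmas \ref{lem:crit}(a) and \ref{lem:alg} and (F2). For the second claim, let $F^*:=\Psi\lambda_{g+1}\cdots\Psi\lambda_T\Psi\one$, with $F^*=\Psi\one$ if $h=1$. Let $I^*:=\mathrm{span}\{fF^*_y:f\in R_k,\ y\in\mathcal X\}$. The forms $F^*_y$ have degree $h$ and no common nonzero zero, by the argument of Lemma \ref{lem:alg}.

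By (F2), the codimensions of $I$ and $I^*$ count the monomials of degree $T$ whose exponents are all at most $h$ and at most $h-1$, respectively. Since $h<T\leq Kh$, some monomial of degree $T$ has largest exponent exactly $h$. Thus $\dim I^*>\dim I$. There are therefore a functional $\ell$ vanishing on $I$, a category $y$ and a history $x^*_{1:k}$ with $\ell(\psi^{S_k(x^*)}F^*_y)\neq0$.

Take $\phi(x)=\one\{x_g=y\}$. Then
\[
\sum_x\phi(x)\Lambda(x)\ell(\psi^{S(x)})=\sum_{x_{1:k}}\Lambda_k(x)\,\lambda_g(x_k,y)\,\ell\big(\psi^{S_k(x)}F_y^*\big).
\]
The choices of $\ell$ and $y$ do not involve $\lambda_1,\ldots,\lambda_k$. The right side is a polynomial in the entries of those matrices. Distinct histories contribute distinct monomials $\Lambda_k(x)$, and the one for $x^*_{1:k}$ has a nonzero coefficient. The polynomial is thus nonzero almost everywhere. Apply Lemma \ref{lem:crit}(b) with $t_0=g$.
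\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:many}}]
By Lemmas \ref{lem:odds} and \ref{lem:crit}, it suffices to decide whether $I=R_T$.

(a) The space $I$ is the range of the linear map $(f_y)_{y\in\mathcal X}\mapsto\sum_yf_yF_y$ on $R_{k-1}^{|\mathcal X|}$. The matrix of this map has entries that are polynomials in $\lambda_g,\ldots,\lambda_T$. I show that the map is onto $R_T$ at identity matrices. A maximal minor that is nonzero there is then the required polynomial.

At identity matrices, $F_y=\psi^{(h+1)s(y)}$. So it suffices to write every sum of $T$ values of $s$ as $(h+1)s(y)$ plus a sum of $k-1$ values of $s$. This can be done separately for each component. For a categorical component, $T>K_jh$, so some category has a count of at least $h+1$. For an ordered component, put $q:=K_j-1$, so that $(k-1)q\geq h$. Given a total $\sigma\in\{0,\ldots,Tq\}$, take $y^j=\min\{q,\lfloor\sigma/(h+1)\rfloor\}$. The remainder $\sigma-(h+1)y^j$ is nonnegative. It is at most $h$ if $y^j<q$ and at most $(k-1)q$ if $y^j=q$. In both cases it is a sum of $k-1$ elements of $\{0,\ldots,q\}$.

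(b) Suppose that $k<k_j$ and $I=R_T$. For every other categorical component, substitute $(1,0,\ldots,0)$ for its coordinates of $\psi$. For every other ordered component, substitute $0$. Let $\mathcal X^*$ be the set of states whose other components are all at their first value. The substitution sends $\psi^{s(y)}$ to the corresponding monomial of component $j$ if $y\in\mathcal X^*$, and to zero otherwise. It therefore maps $R_T$ and $I$ onto their counterparts for component $j$ alone, with the time effects restricted to $\mathcal X^*$. Hence $I=R_T$ in that model too.

If component $j$ is categorical, this contradicts Lemma \ref{lem:alg}. If it is ordered, then $\dim R_a=aq+1$ in that model, and
\[
\dim I-\dim R_T\leq(q+1)\big((k-1)q+1\big)-(Tq+1)=q\big((k-1)q-h\big)<0,
\]
which is again a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:stay}}]
Let $\nu$ be the distribution of $\bar U$ in the never-treated group. Condition (i) gives $p\,\nu(A)\leq\P(U\in A\mid G=\infty)$ for every measurable $A$. Together with (ii), this shows that $U$ and $\bar U$ have the same null sets in that group. Thus $r\in L^\infty(\nu)$, and $\mathcal M$ is well defined on $L^\infty(\nu)$. For $f$ in that space,
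\[
|f(u)-\mathcal Mf(u)|=\Big|\E\big[(f(\bar U)-f(U))\one\{U\neq\bar U\}\mid\bar U=u,G=\infty\big]\Big|\leq2(1-p)\|f\|_\infty.
\]
Since $2(1-p)<1$, the operator $\mathcal M$ has inverse $\sum_j(\mathrm{Id}-\mathcal M)^j$. Because $\bar U$ is a function of $H$, equation \eqref{eq:odds} implies $\mathcal Mr=r_0$. Lemma \ref{lem:odds} gives the remaining claims.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:cards}}]
Equation \eqref{eq:odds} consists of $K^k$ linear equations in $\binom{K+T-1}{T}$ unknowns. This proves the last claim.

For the first claim, call a history $w\in\mathcal X^k$ \emph{compatible} with a vector of totals $S$ if some path that starts with $w$ has totals $S$. I distribute one unit of mass from each $S$ over compatible histories, so that no history receives more than one unit. Let $j$ be the number of nonzero entries of $S$. There are $\binom{T-1}{j-1}$ vectors with a given support of size $j$.

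If $j\geq k$, spread the mass evenly over the histories made of $k$ distinct categories from the support. By symmetry, all $K!/(K-k)!$ histories without repetition receive the same total. By \eqref{eq:cards}, that total is at most one.

If $j<k$, keep one copy of each category in the support, and draw $k-j$ of the other $T-j$ copies without replacement. Arrange the $k$ copies in a uniformly random order, and spread the mass according to the resulting distribution. Deleting a random element from a uniformly distributed count vector of size $a$ on $j$ categories leaves a uniformly distributed count vector. Indeed, each result $\mu$ has weight $\sum_i(\mu_i+1)/a=(a-1+j)/a$. Hence each count vector $\mu$ of size $k$ with the given support receives mass $\binom{T-1}{j-1}/\binom{k-1}{j-1}$. It has $k!/\prod_i\mu_i!\geq k!/(k-j+1)!$ orderings. A history with $j$ distinct categories therefore receives at most
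\[
c_j:=\prod_{i=1}^{j-1}\frac{T-i}{(k-i)(k-i+1)}.
\]
The factors increase in $i$, so $c_j\leq\max\{c_1,c_k\}$. Here $c_1=1$, and $c_k=\binom{T-1}{k-1}/k!\leq1$ by the first term of \eqref{eq:cards}.

It follows that every set of vectors of totals has at least as many compatible histories as elements. By Hall's marriage theorem, each $S$ can be assigned its own compatible history. Consider the square submatrix of $\big(\P(X_{1:k}=w,\,S\mid G=\infty)\big)_{w,S}$ on the assigned histories. Its determinant is a homogeneous polynomial in the path probabilities. Give weight one to a single path for each assigned pair, and weight zero to all other paths. The submatrix becomes a permutation matrix, so the polynomial is not identically zero. It is therefore nonzero almost everywhere on the simplex.
\end{proof}

\begin{lemma}\label{lem:sym}
Let $T\geq4$ and $3\leq j\leq T$, and let $\Lambda$ and $\widetilde\Lambda$ come from two sequences of time effects. Suppose that $\widetilde\Lambda/\Lambda$ is invariant under permutations of the coordinates other than $x_j$. Then
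\[
\widetilde\Lambda(x)=\Lambda(x)\,\theta(x_j)\prod_{t=1}^T\zeta(x_t)
\]
for some positive functions $\theta$ and $\zeta$.
\end{lemma}

\begin{proof}
Say that two coordinates \emph{interact} if some mixed second difference of $\log(\widetilde\Lambda/\Lambda)$ in those coordinates is nonzero. Nonadjacent coordinates do not interact. Since $1$ and $j$ are nonadjacent, the invariance shows that $j$ interacts with no coordinate. The other coordinates include a nonadjacent pair: $\{1,T\}$ if $j<T$, and $\{1,3\}$ if $j=T$. By invariance, no two of them interact. The logarithm is therefore a sum of functions of single coordinates. By invariance again, those for $t\neq j$ agree up to constants.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:lag}}]
With $L(f):=\E[a(W)f(\psi)/N(\psi)]$,
\[
\P(X_{1:T}(0)=x,\,G=g)=\Lambda(x)\,b(x_k)L(\psi^{S(x)}).
\]
The corresponding never-treated probability is $\Lambda(x)$ times a positive function of $(S(x),x_k)$. Consider a second admissible population with the same observed distribution. Comparing the never-treated groups shows that Lemma \ref{lem:sym} applies with $j=k\geq3$. After absorbing $\theta$ and $\zeta$, the second population has cohort $g$ probabilities $\Lambda(x)\widetilde b(x_k)\widetilde L(\psi^{S(x)})$. Here $\widetilde b>0$, and $\widetilde L$ is a linear functional that is positive on monomials.

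By \eqref{eq:sum}, equality of the pre-treatment distributions means that
\begin{equation}\label{eq:bb}
b(y)L(fF_y)=\widetilde b(y)\widetilde L(fF_y)\qquad\text{for all }f\in R_{k-1}\text{ and all }y.
\end{equation}
For any category $y'$, take $f=\psi_1^{k-h-2}F_{y'}$. This gives
\[
\frac{\widetilde b(y)}{b(y)}=\frac{L(\psi_1^{k-h-2}F_yF_{y'})}{\widetilde L(\psi_1^{k-h-2}F_yF_{y'})},
\]
where the denominator is positive because the entries of $F$ are nonzero and have nonnegative coefficients. The right side is symmetric in $y$ and $y'$, so $\widetilde b/b$ is a constant $\kappa$. By \eqref{eq:bb}, $L-\kappa\widetilde L$ vanishes on $I$, which equals $R_T$ by Lemma \ref{lem:alg}. The two counterfactual distributions coincide, and \eqref{eq:att} gives the treatment effects.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:hor}}]
Let $v:=\lambda_{T+1}\Psi\cdots\lambda_{T+\tau}\Psi\one$, with $v=\one$ if $\tau=0$. Each $v_y$ is a form of degree $\tau$ with all coefficients positive. Summing over the periods after $T$ gives
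\begin{equation}\label{eq:v}
\P(X_{1:T}(0)=x,\,G=j)=\Lambda(x)\int\psi^{S(x)}v_{x_T}(\psi)\,d\sigma_j(\psi),
\end{equation}
where $\sigma_j$ is the distribution of $\psi$ on the event $G=j$, divided by the normalizing constant.

Consider a second admissible population with the same observed distribution. Since $T\geq5$, comparing the never-treated groups shows that Lemma \ref{lem:sym} applies to the last coordinate. Absorb $\zeta$ by rescaling $\psi$, and absorb $\theta$ into the continuation values. The second population then satisfies \eqref{eq:v} with the same $\Lambda$, with nonnegative measures $\widetilde\sigma_j$, and with forms $\widetilde v_y$ of degree $\widetilde\tau\leq\bar\tau$ that have positive coefficients. Equality in the never-treated group gives
\begin{equation}\label{eq:vv}
\int f\,\psi_yv_y\,d\sigma_\infty=\int f\,\psi_y\widetilde v_y\,d\widetilde\sigma_\infty\qquad\text{for all }f\in R_{T-1}\text{ and all }y.
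\end{equation}

Fix $y$ and $y'$, and put $q:=v_y\widetilde v_{y'}-v_{y'}\widetilde v_y$ and $a:=T-2-\tau-2\widetilde\tau$. By (i), $a\geq0$. Apply \eqref{eq:vv} at $y$ with $f=\psi_1^aq\,\psi_{y'}\widetilde v_{y'}$, and at $y'$ with $f=\psi_1^aq\,\psi_y\widetilde v_y$. Both choices have degree $T-1$, and the two right sides are equal. Subtracting gives
\[
\int\psi_1^a\,\psi_y\psi_{y'}\,q^2\,d\sigma_\infty=0.
\]
The form $q$ thus vanishes $\sigma_\infty$-almost everywhere. By (iii), it is the zero polynomial.

Hence $\widetilde v=cv$ for the positive function $c=\widetilde v_1/v_1$. In the second population, cohort $g$ satisfies \eqref{eq:v} with the original $v$ and the measure $c\,d\widetilde\sigma_g$. Every monomial of degree $T+\tau$ is integrable under this measure, because it occurs with a positive coefficient in some path probability. Define $\ell(f):=\int f\,d\sigma_g-\int fc\,d\widetilde\sigma_g$ on $R_{T+\tau}$. The pre-treatment distributions agree, so $\ell$ vanishes on the space $I$ of the model with $h+\tau$ post-treatment periods. By (i), (ii) and Lemma \ref{lem:alg}, that space is $R_{T+\tau}$. Therefore $\ell=0$, and the result follows from \eqref{eq:v} and \eqref{eq:att}.
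\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:term}}]
In each group, the probability of path $x$ is $\Lambda(x)$ times a function of $(S_{T-1}(x),x_T)$. Denote this function by $c>0$ for the never-treated group. Lemma \ref{lem:odds} holds, with the same proof, when $S$ is replaced by $(S_{T-1},X_T(0))$.

Let $\delta$ be the difference of two solutions of the resulting equation \eqref{eq:odds}, and let $\mathbf e_y$ be the $y$th unit vector. On row vectors with entries in $R_{T-1}$, define a linear functional by $\ell(\psi^a\mathbf e_y'):=\delta(a,y)c(a,y)$. Put $\Gamma:=\Psi\lambda_g\cdots\Psi\lambda_T$. Summing over post-treatment values, as in \eqref{eq:sum}, shows that $\ell(f'\Gamma)=0$ for every vector $f$ with entries in $R_{k-1}$.

Each entry of $\Gamma^{-1}=\lambda_T^{-1}\Psi^{-1}\cdots\lambda_g^{-1}\Psi^{-1}$ is a linear combination of reciprocals of monomials of degree $h$. Suppose that $\psi^a$ has degree $T-1$ and that all entries of $a$ are at least $h$. Then $f':=\psi^a\mathbf e_y'\Gamma^{-1}$ has entries in $R_{k-1}$, so $\ell(\psi^a\mathbf e_y')=\ell(f'\Gamma)=0$. The odds are therefore identified on every path in $\mathcal E$. The arguments of Lemma \ref{lem:odds}, restricted to $\mathcal E$, give the conditional distribution and effects. Bounding $m_t$ on $\mathcal E^c$ in \eqref{eq:att} gives the interval.
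\end{proof}

\section{Estimation Proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:est}}]
With probability tending to one, $\widehat\beta$ is well defined and satisfies $\E_n[CB(\widetilde Y-Q'\widehat\beta)]=0$. Also, $\widehat\beta\xrightarrow{p}\beta$ by the law of large numbers. Then
\begin{align*}
\E_n[D]\,\widehat{\ATT}(g,t)&=\E_n\big[(D-C\,r(U))(\widetilde Y-Q'\widehat\beta)\big]\\
&=\E_n\big[(D-C\,r(U))(\widetilde Y-Q'\beta)\big]-(\widehat\beta-\beta)'\,\E_n\big[Q(D-C\,r(U))\big]\\
&=\E_n\big[(D-C\,r(U))(\widetilde Y-Q'\beta)\big]+o_p(n^{-1/2}),
\end{align*}
where the first equality holds because $r(U)$ is a linear combination of the entries of $B$, the second rearranges terms, and the third holds because $Q(D-C\,r(U))$ is bounded and has mean zero by \eqref{eq:odds}. Subtract $\E_n[D]\,\ATT(g,t)$ and divide by $\E_n[D]$, which converges to $\pi$. Equations \eqref{eq:odds} and \eqref{eq:ipw} give $\E[\xi]=0$, and the central limit theorem completes the proof.
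\end{proof}

\end{document}
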